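\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{obs}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Polychromatic TSP Is Hard to Approximate on a Line,\\ and in the Plane for a Prescribed Color Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Polychromatic Traveling Salesman Problem} (PCTSP), $n$ points are divided into $k$ color classes of equal size, and we seek a shortest tour that cycles through the colors in one order of our choice. Schibler, Suri and Xue proved that the problem is APX-hard in $\R^2$, by encoding a truth assignment in the choice of order. We show that hardness survives the loss of either the second dimension or the choice of order. When $k$ is part of the input, it is NP-hard to achieve ratio $25/24-\epsilon$, for any $\epsilon>0$, both \emph{on the real line} and \emph{in the plane with the order prescribed}. If both are given up, the problem is solvable in polynomial time. Trying all orders therefore solves PCTSP on the line in time $k!\cdot n^{O(1)}$, and we show that under the Exponential Time Hypothesis no exact algorithm runs in time $2^{o(k\log k)}n^{O(1)}$.
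\end{abstract}

\section{Introduction}

The approximability of the Traveling Salesman Problem (TSP) depends strongly on the space in which the cities lie. In general metrics, a ratio slightly below $3/2$ is achievable~\cite{karlin}, while ratios below $111/110$ are NP-hard~\cite{nagda}. In Euclidean space, the problem is APX-hard in logarithmic dimension~\cite{trevisan} and has a PTAS in every fixed dimension~\cite{arora,mitchell}. On a line it is trivial.

Schibler, Suri and Xue~\cite{ssx} recently introduced a colored generalization, the \emph{polychromatic TSP} (PCTSP). The input consists of $n$ points of a metric space, partitioned into $k$ color classes of equal size. For a cyclic order $\sigma$ of the colors, a \emph{$\sigma$-tour} is a Hamiltonian cycle along which the colors repeat in the order $\sigma$. PCTSP asks for an order $\sigma$ and a $\sigma$-tour of minimum length. In \emph{prescribed-order PCTSP}, $\sigma$ is given with the input.

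The algorithm of~\cite{ssx} first selects an order and then builds a tour for it. Its second step approximates prescribed-order PCTSP within a factor just below $2.5$, and the whole algorithm has a ratio just below $3$. The same paper proves that PCTSP is APX-hard in $\R^2$, without stating a constant. That reduction needs two dimensions for its clause gadget, and it draws its hardness from the selection of the order. It leaves open whether the problem is hard in one dimension, and whether the second step alone has a PTAS in the plane. We answer both questions.

Two special situations have a longer history. For $k=2$ there is no order to choose, and one obtains the Bipartite TSP, which has a $2$-approximation in metric spaces~\cite{chalasani}. In the related Ordered TSP, some designated cities must be visited in a given order; see~\cite{armbruster,alimi} for recent algorithms. We know of no published hardness result for PCTSP on a line, and of none that excludes a PTAS for a prescribed order in any fixed dimension.

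\subsection{Main results}

Throughout, the number $k$ of colors is part of the input. Our first result brings the hardness theorem of~\cite{ssx} down to the lowest possible dimension. Its constant exceeds the bound of~\cite{nagda} for TSP in arbitrary metrics.

\begin{restatable}{theorem}{linehard}\label{thm:line}
For every $\epsilon>0$, it is NP-hard to approximate PCTSP in $\R^1$ within a factor of $25/24-\epsilon$.
\end{restatable}

Our second result shows that in the plane, building the tour is hard even when the order is known. We write ETH for the Exponential Time Hypothesis.

\begin{restatable}{theorem}{planehard}\label{thm:plane}
For every $\epsilon>0$, it is NP-hard to approximate prescribed-order PCTSP in the Euclidean plane within a factor of $25/24-\epsilon$. Under ETH, this factor cannot be achieved in time $n^{O(k^{1-\eta})}$ for any $\eta>0$.
\end{restatable}

For comparison, the prescribed-order algorithm of~\cite{ssx} has ratio $2+\epsilon$ in the plane when its TSP subroutine is a PTAS. Our last result shows that the restrictions in the two theorems cannot be imposed together unless $\mathrm{P}=\mathrm{NP}$. It also shows that, for exact solutions, enumerating all orders is essentially optimal even on a line.

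\begin{restatable}{theorem}{lineexact}\label{thm:exact}
Prescribed-order PCTSP in $\R^1$ can be solved exactly in polynomial time, and hence PCTSP in $\R^1$ can be solved exactly in time $k!\cdot n^{O(1)}$. Under ETH, PCTSP in $\R^1$ has no exact algorithm with running time $2^{o(k\log k)}n^{O(1)}$.
\end{restatable}

The idea of storing an assignment in the color order comes from~\cite{ssx}, although our encoding is different. Our algorithm on the line adapts the match-and-patch method of Gilmore and Gomory~\cite{gg}. The hardness results start from theorems of H{\aa}stad~\cite{hastad}, Moshkovitz and Raz~\cite{mr}, and Lokshtanov, Marx and Saurabh~\cite{lms}, which we state where they are used.

\paragraph{Organization.}
Section~\ref{sec:pre} describes tours as flows and introduces the problem we reduce from. Section~\ref{sec:exact} derives a formula for the optimum on a line and proves Theorem~\ref{thm:exact}. Sections~\ref{sec:line} and~\ref{sec:plane} prove Theorems~\ref{thm:line} and~\ref{thm:plane}, and can be read independently of each other.

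\section{Preliminaries}\label{sec:pre}

We write $[k]=\{1,\dots,k\}$, and $\ind{\cdot}$ for the indicator of a condition. The length of a shortest $\sigma$-tour is $\opt_\sigma$, and $\opt=\min_\sigma\opt_\sigma$. As in~\cite{ssx}, several points may share a location. This is only a convenience, since moving each point by at most $\xi/n$ changes the length of each tour by at most $2\xi$.

\paragraph{Routings.}
Fix $\sigma$ and rename the colors so that $\sigma=(1,\dots,k)$, with indices taken modulo $k$. \emph{Step $t$} of a $\sigma$-tour consists of its edges from color $t-1$ to color $t$. Let $Z$ be the set of occupied locations, and let $\mu_t(z)$ be the number of points of color $t$ at $z\in Z$.

Consider the node set $Z\times[k]$. Each point of color $t$ at $z$ gives a \emph{point arc} of length $0$ from $(z,t)$ to $(z,t+1)$. A \emph{step-$t$ arc} leads from some $(z,t)$ to some $(z',t)$ and has length $\|z-z'\|$. A \emph{routing} is a multiset of step arcs such that
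\begin{enumerate}
\item[(R1)] for all $z$ and $t$, the net outflow of the step-$t$ arcs at $(z,t)$ is $\mu_{t-1}(z)-\mu_t(z)$, and
\item[(R2)] the step arcs and the point arcs form a connected graph, apart from isolated nodes.
\end{enumerate}

\begin{lemma}\label{lem:routing}
The minimum length of a routing is $\opt_\sigma$. Any routing can be turned in polynomial time into a $\sigma$-tour that is no longer.
\end{lemma}
\begin{proof}
The edges of a $\sigma$-tour form a routing. Conversely, (R1) says that in-degree equals out-degree at every node once the point arcs are included, so by (R2) there is an Euler tour. It meets every point arc once, with the colors in the order $\sigma$. Visit the points in this sequence and apply the triangle inequality.
\end{proof}

\paragraph{Linear equations.}
A \emph{system} $\Pi$ is a list of $m$ equations $x\oplus x'\oplus x''=b$, each in three distinct Boolean variables. Let $\gamma=\gamma(\Pi)$ be the least fraction of equations violated by an assignment. A random assignment shows that $\gamma\le 1/2$. H{\aa}stad~\cite{hastad} proved that for every $\delta>0$ it is NP-hard to distinguish $\gamma\le\delta$ from $\gamma\ge 1/2-\delta$.

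A system is \emph{tripartite} if its variables form three sets $X_1,X_2,X_3$ of equal size and each equation has one variable in each set. The following form of H{\aa}stad's theorem is well known; we include a derivation.

\begin{lemma}\label{lem:lin}
For every $\delta>0$, it is NP-hard to distinguish $\gamma\le\delta$ from $\gamma\ge1/2-\delta$ for tripartite systems.
\end{lemma}
\begin{proof}
Take a system from H{\aa}stad's theorem with parameter $\delta'=\delta/5$. Give each variable one copy in each $X_i$. Replace each equation by the six equations obtained by distributing its variables over the three sets. This does not increase $\gamma$.

Suppose the original system has $\gamma\ge1/2-\delta'$. In $\pm1$ notation, an assignment $y$ satisfies a fraction $(1+P(y))/2$ of it, where $P$ is a multilinear homogeneous cubic. We have $P\le2\delta'$ at the vertices of the cube. Since $P$ is multilinear and odd, $|P|\le2\delta'$ on the solid cube. An assignment $(y_1,y_2,y_3)$ satisfies a fraction $(1+B(y_1,y_2,y_3))/2$ of the new system, where $B$ is the symmetric trilinear form of $P$. For independent uniform signs $s_1,s_2,s_3$,
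\[
B(y_1,y_2,y_3)=\frac{27}{6}\,\E\Big[s_1s_2s_3\,P\Big(\frac{s_1y_1+s_2y_2+s_3y_3}{3}\Big)\Big]\le 9\delta'\le2\delta.\qedhere
\]
\end{proof}

As in~\cite{hastad}, we replace an equation $x_1\oplus x_2\oplus x_3=b$ by the four \emph{clauses}
\[
(x_1=a_1)\vee(x_2=a_2)\vee(x_3=a_3)\qquad\text{with } a_1\oplus a_2\oplus a_3=b .
\]
Let $\mathcal C$ be the list of all $4m$ clauses. A literal $(x=a)$ is \emph{positive} if $a=1$ and \emph{negative} if $a=0$. Let $s(C)$ be the number of positive literals of a clause $C$ minus the number of negative ones. The four triples $a_1a_2a_3$ are $111,100,010,001$ or their complements, which gives the following.

\begin{obs}\label{obs:clauses}
Fix an equation and an assignment. If the equation is satisfied, so are its four clauses; otherwise exactly one of them is violated. In both cases the four clauses contain six true literals in total. Their values $|s(C)|$ are $3,1,1,1$.
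\end{obs}

\section{Exact solution of PCTSP in $\R^1$}\label{sec:exact}

We first compute $\opt_\sigma$ for a given $\sigma$. We then use the result to turn the choice of $\sigma$ into a problem about sets of colors.

\subsection{Computing the tour for a prescribed order}

Let $\sigma=(1,\dots,k)$ and $q=n/k$. Let $z_1(t)\le\dots\le z_q(t)$ be the points of color $t$. We say that $z_j(t)$ has \emph{rank} $j$. For $j<q$, define the possibly empty interval
\[
I_j(t)=\big\{z\in\R:\ \max\{z_j(t-1),z_j(t)\}<z<\min\{z_{j+1}(t-1),z_{j+1}(t)\}\big\},
\]
and let $|I_j(t)|$ be its length.

\begin{lemma}\label{lem:formula}
An optimal $\sigma$-tour can be found in polynomial time, and
\[
\opt_\sigma=\sum_{j=1}^{q}\sum_{t=1}^{k}|z_j(t)-z_j(t-1)|\;+\;2\sum_{j=1}^{q-1}\min_{t\in[k]}|I_j(t)|.
\]
\end{lemma}
\begin{proof}
Consider any $\sigma$-tour. Its step $t$ is a perfect matching between colors $t-1$ and $t$. The number of edges of this matching that cross a position $z\notin Z$ is at least
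\[
\Delta_t(z)=\big|\,\#\{j:z_j(t-1)<z\}-\#\{j:z_j(t)<z\}\,\big|.
\]
Both sets are initial segments of $[q]$, so $\int\Delta_t=\sum_j|z_j(t)-z_j(t-1)|$. For each $j<q$, some step $t$ contains an edge from a rank at most $j$ to a rank above $j$. Being a perfect matching, this step also contains an edge from a rank above $j$ to a rank at most $j$. Both edges cross all of $I_j(t)$, where $\Delta_t$ vanishes. For a fixed $t$ the intervals $I_j(t)$ are disjoint, and the lower bound follows.

For the upper bound we build a routing. For all $j$ and $t$, take the path of step-$t$ arcs from $z_j(t-1)$ to $z_j(t)$ that stops at every location in between. For a fixed $j$, these paths and the point arcs of rank $j$ form a closed walk $R_j$. For each $j<q$, choose $t$ minimizing $|I_j(t)|$. If $I_j(t)$ is empty, then $R_j$ and $R_{j+1}$ share the node $(\min\{z_{j+1}(t-1),z_{j+1}(t)\},t)$. Otherwise, join them by two opposite step-$t$ arcs between the ends of $I_j(t)$. The result is a routing of the stated length, and Lemma~\ref{lem:routing} applies.
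\end{proof}

\subsection{Choosing the order}

Let $k\ge3$ and regard $\sigma$ as an undirected cycle on the colors. For a set $A$ of colors, let $\cut(A)$ be the number of edges of $\sigma$ with exactly one end in $A$. Let $N[A]$ consist of $A$ and its neighbors in $\sigma$.

A sequence $A_1,\dots,A_q$ of nonempty sets of colors defines an instance on the line: for each $j\in[q]$ and each color $t$, place a point of color $t$ at $j+\ind{t\in A_j}$.

\begin{corollary}\label{cor:sets}
For the instance defined by $A_1,\dots,A_q$ and for every order $\sigma$,
\[
\opt_\sigma=\sum_{j=1}^q\cut(A_j)+2\sum_{j=1}^{q-1}\ind{N[A_j]\subseteq A_{j+1}}.
\]
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:formula} with $z_j(t)=j+\ind{t\in A_j}$. The first sums agree. An edge of $\sigma$ with no end in $A_j$ has $|I_j|\ge1$. An edge with an end in $A_j$ has $|I_j|=1$ if both its ends lie in $A_{j+1}$, and $|I_j|=0$ otherwise. Hence $\min_t|I_j(t)|=\ind{N[A_j]\subseteq A_{j+1}}$.
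\end{proof}

The first sum is the length of $\sigma$ in a Hamming metric, the setting of~\cite{trevisan}. Our reductions take their hardness from the second sum, whose terms we call \emph{penalties}.

\lineexact*
\begin{proof}
The algorithms follow from Lemma~\ref{lem:formula}. For the lower bound we use \textsc{$2r\times2r$ Bipartite Permutation Independent Set}. Let $J=[r]$ and $J'=[2r]\setminus[r]$, with $r\ge2$. The input is a graph on $[2r]\times[2r]$ in which every edge joins $J\times J$ to $J'\times J'$. The question is whether some permutation $\pi$ of $[2r]$ with $\pi(J)=J$ makes $\{(i,\pi(i)):i\in[2r]\}$ independent. Under ETH this cannot be decided in time $2^{o(r\log r)}$~\cite[Theorem~2.11]{lms}.

Use $k=8r$ colors $a_i,a'_i,b_i,b'_i$ for $i\in[2r]$. A \emph{demand} is a pair $(A,B)$ of disjoint sets of colors, and $\sigma$ \emph{meets} it if some edge of $\sigma$ joins $A$ to $B$. We create the demands
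\begin{itemize}
\item $(\{a_i\},\{a_i'\})$ and $(\{b_i\},\{b_i'\})$ for each $i$;
\item $(\{a_i\},\{b_j:j\in J\})$ for each $i\in J$, and $(\{a_i\},\{b_j:j\in J'\})$ for each $i\in J'$;
\item $(\{a_i,a_{i'}\},\{b_l:l\ne j,j'\})$ for each edge between $(i,j)$ and $(i',j')$.
\end{itemize}
If $\sigma$ meets all demands, then the neighbors of $a_i$ are $a_i'$ and some $b_{\pi(i)}$, with $\pi(i)$ in the same half as $i$. Since $b_j$ is adjacent to $b_j'$, the map $\pi$ is injective. The third kind of demand then says that $\pi$ is a solution. Conversely, given a solution $\pi$, concatenating the paths $a_i',a_i,b_{\pi(i)},b'_{\pi(i)}$ gives an order that meets all demands.

Form a sequence of sets by listing, for each demand $(A,B)$, first $A$ and then the complement of $B$. The penalty between these two sets vanishes exactly when the demand is met. Then append two-element sets until every pair of colors is contained in the same number $M$ of sets of the sequence. No other penalty can occur, since every other set that follows a set has at most two elements, while $|N[A]|\ge3$ for nonempty $A$. Finally, $\cut(A)$ equals $2|A|$ minus twice the number of edges of $\sigma$ inside $A$. Thus $\sum_j\cut(A_j)=2\sum_j|A_j|-2kM$ for every $\sigma$. By Corollary~\ref{cor:sets}, $\opt$ equals this number if and only if a solution exists. As $k=8r$ and $n=r^{O(1)}$, the lower bound follows.
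\end{proof}

\section{APX-Hardness for PCTSP in $\R^1$}\label{sec:line}

Fix an integer $h\ge1$ and put $\delta=1/h$. Let $\Pi$ be a tripartite system with $m$ equations and $|X_1|=|X_2|=|X_3|=\nu$.

The idea is to represent a variable by a block of colors made of four sub-blocks, two for each truth value. If the block is contiguous in $\sigma$, at most two sub-blocks touch its ends, and these indicate the value of the variable. A clause is tested by the penalty between a union of three sub-blocks and the union of their three blocks. A single test thus needs two sets, each costing $6$. By nesting the blocks, we perform $h$ tests with only $h+1$ sets.

\subsection{Clause gadget}

Let $K=3h(4\nu)^h$. For every $i\in[3]$, every tuple $v\in X_i^h$ and every $c\in[K]$, take a complete $4$-ary tree of depth $h$, named $(i,v,c)$. The four children of each inner node carry the four labels $(a,a')\in\{0,1\}^2$. We call $a$ the \emph{value} of the child. The colors are the leaves of all the trees, so
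\[
k=3(4\nu)^hK=\delta K^2 .
\]
We identify a node with the set of leaves below it.

A \emph{gadget} is specified by clauses $C_1,\dots,C_h\in\mathcal C$, bits $a'_{ij}$ for $i\in[3]$ and $j\in[h]$, and numbers $c_1,c_2,c_3\in[K]$. Write $C_j=\bigvee_{i=1}^3(x_{ij}=a_{ij})$ with $x_{ij}\in X_i$. For each $i\in[3]$, let $u_{i0}$ be the root of the tree $(i,(x_{i1},\dots,x_{ih}),c_i)$, and let $u_{ij}$ be the child of $u_{i,j-1}$ with label $(a_{ij},a'_{ij})$. Put $S_j=u_{1j}\cup u_{2j}\cup u_{3j}$. The gadget is the increasing sequence $S_h,S_{h-1},\dots,S_0$. Its \emph{cost} under an order $\sigma$ is
\[
\sum_{j=0}^h\cut(S_j)+2\sum_{j=1}^h\ind{N[S_j]\subseteq S_{j-1}}.
\]

Given $\sigma$, call a non-root node \emph{exposed} if an edge of $\sigma$ joins it to a color outside its parent. Call a gadget \emph{mixed} if an edge of $\sigma$ joins two of its three trees. The definitions give the following.

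\begin{obs}\label{obs:unmixed}
In a gadget that is not mixed, $\cut(S_j)=\sum_i\cut(u_{ij})$ for all $j$. Moreover, for $j\ge1$ we have $N[S_j]\subseteq S_{j-1}$ if and only if none of $u_{1j},u_{2j},u_{3j}$ is exposed.
\end{obs}

\subsection{Full construction}

Concatenate all $G=(32m)^hK^3$ gadgets, and take the instance on the line defined by the resulting sequence. For fixed $h$ it has polynomial size. There is no penalty between consecutive gadgets, because the last set of one is larger than the first set of the next. By Corollary~\ref{cor:sets}, $\opt_\sigma/G$ is the expected cost of a uniformly random gadget.

A random gadget uses two given trees with probability at most $1/K^2$. Since $\sigma$ has $k$ edges, for every $\sigma$ we have
\begin{equation}\label{eq:mixed}
\Pr[\text{the gadget is mixed}]\le k/K^2=\delta .
\end{equation}

\begin{lemma}\label{lem:lineupper}
Some order $\sigma$ satisfies $\opt_\sigma\le(6+\gamma/2+8\delta)\,hG$.
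\end{lemma}
\begin{proof}
Let $\alpha$ be an optimal assignment. By Observation~\ref{obs:clauses}, it violates a fraction $\gamma/4$ of the clauses. In the tree $(i,v,c)$, order the children of each node of depth $j-1$ so that the two children of value $\alpha(v_j)$ come first and last. Let $\sigma$ list the leaves from left to right, one tree after another.

Every node is an interval of $\sigma$, so $\cut(S_j)\le6$ in every gadget. If $\alpha$ satisfies the $i$-th literal of $C_j$, then $u_{ij}$ is a first or last child, and so it is exposed. By Observation~\ref{obs:unmixed} and~\eqref{eq:mixed}, the expected cost is at most $6(h+1)+2h(\gamma/4+\delta)=(6+\gamma/2+8\delta)h$.
\end{proof}

We now show that no order does much better, including orders that break up the blocks.

\begin{lemma}\label{lem:linelower}
Every order $\sigma$ satisfies $\opt_\sigma\ge(6+\gamma/2-8\delta)\,hG$.
\end{lemma}
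\begin{proof}
For every node $u$, the number $\cut(u)$ is even and at least $2$. Call $u$ \emph{broken} if $\cut(u)\ge4$. Say that level $j\in[h]$ of a gadget \emph{fails} if some $u_{i,j-1}$ is broken or no $u_{ij}$ is exposed. In a gadget that is not mixed, Observation~\ref{obs:unmixed} gives
\[
\cut(S_{j-1})+2\cdot\ind{N[S_j]\subseteq S_{j-1}}\ \ge\ 6+2\cdot\ind{\text{level $j$ fails}}.
\]
The right side is at most $8$. By~\eqref{eq:mixed}, the expected cost is therefore at least
\[
\sum_{j=1}^h\big(6+2\Pr[\text{level $j$ fails}]-8\delta\big).
\]
It remains to show that each level fails with probability at least $\gamma/4$.

Fix $j$, and condition on all choices defining the gadget except $C_j$ and the bits $a'_{1j},a'_{2j},a'_{3j}$. The node $u_{i,j-1}$ now depends only on the variable $x_{ij}$: this variable completes the name of the tree, and the first $j-1$ labels on the path are fixed. For $x\in X_i$, let $w(x)$ be the node obtained when $x_{ij}=x$.

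If $w(x)$ is broken, put $\theta_0(x)=\theta_1(x)=0$. Otherwise, let $\theta_a(x)$ be half the number of exposed children of $w(x)$ that have value $a$. Only two edges of $\sigma$ leave an unbroken node, so it has at most two exposed children. Hence $\theta_0(x)+\theta_1(x)\le1$. We can therefore draw a random assignment $\alpha$, independently for each variable, with $\Pr[\alpha(x)=a]\ge\theta_a(x)$ for both values $a$.

Fix $C_j$ as well. If some $w(x_{ij})$ is broken, level $j$ certainly fails. If not, the three bits expose the nodes $u_{ij}$ independently, with probabilities $\theta_{a_{ij}}(x_{ij})$. In both cases
\[
\Pr[\text{level $j$ fails}\mid C_j]\ \ge\ \prod_{i=1}^3\big(1-\theta_{a_{ij}}(x_{ij})\big)\ \ge\ \Pr_\alpha[\alpha\text{ violates }C_j].
\]
The clause $C_j$ is uniform in $\mathcal C$, and every assignment violates at least a fraction $\gamma/4$ of $\mathcal C$. Averaging over $C_j$ finishes the proof.
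\end{proof}

\linehard*
\begin{proof}
If $\gamma\le\delta$, then $\opt\le(6+9\delta)hG$ by Lemma~\ref{lem:lineupper}. If $\gamma\ge1/2-\delta$, then $\opt\ge(25/4-9\delta)hG$ by Lemma~\ref{lem:linelower}. By Lemma~\ref{lem:lin} it is NP-hard to tell these cases apart. For a large enough constant $h$, the ratio of the two bounds exceeds $25/24-\epsilon$.
\end{proof}

\section{APX-Hardness for a prescribed order in $\R^2$}\label{sec:plane}

Fix an integer $h>50$ and put $\delta=1/h$. Let $\Pi$ be a system with $m$ equations in which every variable occurs. The constants hidden in $O(\delta)$ below are absolute.

With the order prescribed, the assignment must be stored elsewhere. On a line, condition (R1) determines the net flow of each step at every position. In the plane it determines the flow only up to a circulation, and a step can store one bit by sending or not sending a unit of flow around a long loop. We arrange that the loops of three steps run together along a segment, and that they visit certain locations on it for free exactly when a clause is satisfied. The main task is to control tours that divert flow from one segment to another.

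\subsection{Clause gadget}

The gadget of a clause $C$ consists of two horizontal \emph{rows}, an upper and a lower one. Each row is a path of unit edges on the abscissas $0,1,\dots,3W$, where $W$ is chosen below. The range $[3j,3j+3]$ is a \emph{period}. In each period, the first edge of a row is its \emph{guide edge} and the other two are its \emph{open edges}.

Each row has a step of its own, called its \emph{balancer}. In each period, each literal of $C$ is also \emph{held} by a step called a \emph{carrier}. We give these steps the following \emph{reference flows} on the upper row, with rightward flow counted as positive.
\begin{center}
\begin{tabular}{l|cc}
 & guide edge & each open edge\\ \hline
carrier holding a positive literal & $-1$ & $0$\\
carrier holding a negative literal & $0$ & $-1$\\
balancer of the row & $s(C)$ & $0$
\end{tabular}
\end{center}
On the lower row we use the same carriers and that row's balancer, with all signs reversed. If $C$ has $w(C)$ negative literals, the reference flows add up to $-w(C)$ on every edge of the upper row and to $w(C)$ on every edge of the lower row.

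A carrier of value $0$ is meant to follow its reference flow. A carrier of value $1$ is meant to add $1$ on the upper row and $-1$ on the lower row. Either way, it then uses the two open edges if its literal is true, and only the guide edge if its literal is false. If no literal is true, the vertex between the open edges requires a detour of length at least $2$. Accordingly, the \emph{price} of a clause $C$ with $\tau$ true literals is defined as
\[
|s(C)|+3+\tau+2\cdot\ind{\tau=0}.
\]
A price is at most $9$. By Observation~\ref{obs:clauses}, an assignment that violates $e$ equations has total price $24m+2e$.

\subsection{Full construction}

\paragraph{Steps.}
A variable $x$ with $d_x\le4m$ occurrences in $\mathcal C$ gets $d_x$ carriers. This gives $12m$ carriers. We also have $8m$ balancers and one further step, the \emph{closer}. Number these $k=20m+1$ steps arbitrarily, and prescribe $\sigma=(1,\dots,k)$.

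Nothing will force the carriers of a variable to agree. Instead we keep permuting them, using a standard three-wise independent family. Choose a prime $p$ with $4mh\le p\le8mh$, and identify the variables with distinct elements of $\mathbb F_p$. A \emph{schedule} is one of the $p^3$ polynomials $\psi$ over $\mathbb F_p$ of degree at most $2$. Number the carriers and the occurrences of $x$ modulo $d_x$. Under $\psi$, carrier $j$ of $x$ holds occurrence $j+\psi(x)$, where $\psi(x)$ is read as an integer in $[0,p)$.

Suppose a map $\beta$ gives each carrier a value in $\{0,1\}$. Let $\kappa(\beta,\psi)$ be the total price of all clauses when each literal is evaluated at the value of the carrier that holds it under $\psi$.

\begin{lemma}\label{lem:schedule}
For every $\beta$ and a uniformly random schedule $\psi$, we have $\E\,\kappa(\beta,\psi)\ge(1-\delta)^3(24+2\gamma)m$.
\end{lemma}
\begin{proof}
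Let each variable take the value of one of its carriers, chosen uniformly and independently. This is an assignment, so its expected total price is at least $(24+2\gamma)m$.

Now consider one clause under a random schedule. The values of $\psi$ at its three variables are independent and uniform. Each residue modulo $d_x$ has probability at least $1/d_x-1/p\ge(1-\delta)/d_x$. Thus each possible triple of carriers holds the clause with at least $(1-\delta)^3$ times its probability in the first experiment. Prices are nonnegative, so summing over the clauses gives the claim.
\end{proof}

\paragraph{Layout.}
Set
\[
H=mh,\qquad L=mhH,\qquad Q=p^3L,\qquad D=HQ,\qquad W=hD .
\]
Group the $W$ periods into \emph{rounds} of $Q$ consecutive periods. Divide each round into $p^3$ \emph{stages} of $L$ consecutive periods, one stage for each schedule. During a stage, the carriers hold the literals given by its schedule.

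Number the clauses $0,\dots,4m-1$, and place the rows of clause $j$ at heights $\pm(D+jH)$. The set $Z$ of locations consists of all vertices of all rows. We make it a grid graph by joining vertically consecutive locations with edges called \emph{rungs}. Every rung has length at least $H$. The \emph{middle rungs}, which join the upper half to the lower half, have length $2D$. The grid has height at most $4D$.

\paragraph{Points.}
Let $F_t$ be the reference flow of step $t$ in this grid. For carriers and balancers it is given by the table and is zero elsewhere. For each clause $C$, the closer sends $w(C)$ units down the first column from the upper row of $C$ to its lower row, and $w(C)$ units up the last column between the same rows. Then $\sum_tF_t$ is a circulation.

Let $b_t(z)$ be the net outflow of $F_t$ at $z$, and let $B=1+\max_z\sum_t|b_t(z)|$. Place
\[
\mu_t(z)=B-b_1(z)-\dots-b_t(z)\ \ge 1
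\]
points of color $t$ at each $z\in Z$. Since $\sum_zb_t(z)=0$, every color has $B|Z|$ points. Since $\sum_tb_t(z)=0$, we have $\mu_{t-1}-\mu_t=b_t$ for all $t$ modulo $k$. For fixed $h$, the instance has polynomial size.

Condition (R1) now says that the flow of step $t$ differs from $F_t$ by a circulation. Every location carries every color, so (R2) holds as soon as the arcs of all steps together connect $Z$.

\begin{lemma}\label{lem:planeupper}
$\opt_\sigma\le(48+8\gamma+O(\delta))\,mW$.
\end{lemma}
\begin{proof}
Take an optimal assignment and start from the reference flows. For each carrier of a variable of value $1$, add a unit circulation. It runs rightward along the upper rows of the literals that the carrier holds, changing rows vertically between stages. It then descends in the last column, returns along the mirror image of this route, and ascends in the first column. Represent each resulting net flow by arcs. In one period, a row whose clause $C$ has $\tau$ true literals then costs $|s(C)|+3+\tau$. By Observation~\ref{obs:clauses}, the horizontal arcs have total length $48mW$.

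Every guide edge is used by a balancer, because $s(C)\ne0$. The open edges of a satisfied clause are used by the carrier of a true literal. In the $2\gamma m$ rows of violated clauses, add two opposite step-$1$ arcs on every open edge, at a total cost of $8\gamma mW$. Each row is now connected. Two opposite step-$1$ arcs on each rung of the first column connect the rows, so we have a routing.

The row changes cost at most $(W/L)\cdot12m\cdot2\cdot4mH=96\delta mW$. The arcs in the first and last columns cost $O(mD)=O(\delta mW)$. Now apply Lemma~\ref{lem:routing}.
\end{proof}

For the lower bound, fix any $\sigma$-tour $T$. Replace each of its edges by the walk in the grid that first follows the row of its tail and then the column of its head. This gives a closed walk through all of $Z$. Its horizontal length and its vertical length are each at most the length $\|T\|$ of the tour. Let $\Phi_t$ be the net flow of the parts of the walk that come from step $t$. Then $\Phi_t-F_t$ is an integer circulation.

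Call a period \emph{good} if the walk uses no rung in its two inner columns. Call a round \emph{good} if the walk uses no middle rung in any of its columns. Recall that the reference flows use rungs only in the first and last columns of the grid. Flow conservation gives two facts.
\begin{itemize}
\item In a good period, $\Phi_t-F_t$ has a single value $g_{t,r}$ on the three edges of row $r$. Summing over a vertical cut gives $\sum_rg_{t,r}=0$.
\item In a good round, the total of $\Phi_t-F_t$ over the upper rows has the same value $f_t$ between any two consecutive columns. The total over the lower rows is $-f_t$.
\end{itemize}
In a good round we give each carrier $t$ the value $\beta(t)=\ind{f_t\ge1}$. The next lemma shows that diverting flow between rows cannot beat the prices of these values.

\begin{lemma}\label{lem:period}
In a good period of a good round, the walk has horizontal length at least $2\kappa(\beta,\psi)$, where $\psi$ is the schedule of the period.
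\end{lemma}
\begin{proof}
Evaluate the literals using $\beta$ and $\psi$, and call a row \emph{violated} if its clause has no true literal. Say that step $t$ \emph{enters} a row if $\Phi_t$ is nonzero on the open edges of that row in this period. Let $e_t$ be the number of violated rows that $t$ enters. Let $c_t$ be the sum of $|\Phi_t|$ over all horizontal edges of the period. We claim that
\begin{equation}\label{eq:step}
c_t\ \ge\ 2e_t+
\begin{cases}
0&\text{if $t$ is the closer,}\\
|s(C)|&\text{if $t$ is the balancer of a row of $C$,}\\
2(1+\ind{\text{the literal held by $t$ is true}})&\text{if $t$ is a carrier.}
\end{cases}
\end{equation}

A row is \emph{foreign} to $t$ unless $t$ is its balancer or holds one of its literals. A foreign row $r$ contributes $3|g_{t,r}|$ to $c_t$. Of this, $2|g_{t,r}|$ covers the share of $r$ in $2e_t$, and a \emph{surplus} of $|g_{t,r}|$ remains. This already proves~\eqref{eq:step} for the closer.

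Let $t$ be a balancer, and let $g=g_{t,r}$ for its own row $r$. Since $\sum_{r'}g_{t,r'}=0$, the total surplus is at least $|g|$. The row itself contributes $|g\pm s(C)|+2|g|\ge|s(C)|+|g|$. The sum is at least $|s(C)|+2|g|$. This suffices, as $t$ enters $r$ only if $g\ne0$.

Let $t$ be a carrier. We treat the upper half; the lower half is identical with all signs reversed. Let $g=g_{t,r}$ for the upper row $r$ of its literal. Put $(u,\hat u)=(g,f_t)$ if the literal is positive, and $(u,\hat u)=(1-g,1-f_t)$ if it is negative. In both cases the literal is true exactly when $\hat u\ge1$, the step enters $r$ exactly when $u\ne0$, and $r$ contributes $|u-1|+2|u|$. The surplus in the upper half is at least $|f_t-g|=|\hat u-u|$. So it suffices to check, for all integers $u$ and $\hat u$, that
\[
|u-1|+2|u|+|\hat u-u|\ \ge\
\begin{cases}
2&\text{if }\hat u\ge1,\\
1&\text{if }\hat u\le0\text{ and }u=0,\\
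3&\text{if }\hat u\le0\text{ and }u\ne0.
\end{cases}
\]
For $u=0$ the left side is $1+|\hat u|$. For $u=1$ it is $2+|\hat u-1|$. For any other $u$ it is at least $4$. This proves~\eqref{eq:step}.

Finally, consider a violated row that no step enters. Its open edges contribute nothing to $\sum_tc_t$. Yet the walk visits the vertex between them and uses no rung there, so it traverses these edges at least twice. Adding this to the sum of~\eqref{eq:step} over all steps, every row of a clause $C$ with $\tau$ true literals is charged at least $|s(C)|+3+\tau+2\cdot\ind{\tau=0}$. Each clause has two rows, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:planelower}
$\opt_\sigma\ge(48+4\gamma-O(\delta))\,mW$.
\end{lemma}
\begin{proof}
Since $\gamma\le1/2$, we may assume that $\|T\|\le50mW$. The walk then traverses rungs at most $50mW/H=50\delta W$ times, so at most $50\delta W$ periods are not good. It traverses middle rungs at most $50mW/(2D)=25\delta W/Q$ times. A column belongs to at most two of the $W/Q$ rounds, so at least a fraction $1-50\delta$ of the rounds are good.

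Within a good round, $\beta$ is fixed and all schedules are used equally often. By Lemma~\ref{lem:schedule}, the sum of $2\kappa(\beta,\psi)$ over all periods of good rounds is at least
\[
(1-50\delta)(1-\delta)^3(48+4\gamma)\,mW .
\]
Each term is at most $2\cdot9\cdot4m=72m$, so discarding the periods that are not good loses $O(\delta mW)$. By Lemma~\ref{lem:period}, what remains is a lower bound on $\|T\|$.
\end{proof}

\planehard*
\begin{proof}
If $\gamma\le\delta$, then $\opt_\sigma\le(48+O(\delta))mW$ by Lemma~\ref{lem:planeupper}. If $\gamma\ge1/2-\delta$, then $\opt_\sigma\ge(50-O(\delta))mW$ by Lemma~\ref{lem:planelower}. For a large enough constant $h$, the ratio exceeds $25/24-\epsilon$, and H{\aa}stad's theorem gives the first statement.

Moshkovitz and Raz~\cite{mr} showed that the gap in H{\aa}stad's theorem can be obtained by a polynomial-time reduction that maps a 3-SAT formula of size $N$ to $m=N^{1+o(1)}$ equations. Our instance has $k=20m+1$ and $n=m^{O(1)}$. An algorithm with running time $n^{O(k^{1-\eta})}$ would therefore decide 3-SAT in time $2^{o(N)}$. By the sparsification lemma (see~\cite[Lemma~2.2]{lms}), this contradicts ETH.
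\end{proof}

\section{Conclusion}

Assuming $\mathrm P\ne\mathrm{NP}$, we have determined when Euclidean PCTSP with an unbounded number of colors has a PTAS. With a free order it has none in any dimension. With a prescribed order it is solvable exactly in dimension one and has no PTAS from dimension two on. Our reductions use many colors, so they do not decide the question of~\cite{ssx} about a PTAS for constant $k$. They do show that, under ETH, such a scheme cannot run in time $n^{O(k^{1-\eta})}$ in the plane, even if it is told the order. We have no reason to believe that $25/24$ is tight, and the best ratio achievable on a line remains to be found.

\end{document}
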